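# A short proof of Bliman's theorem on robust semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

To a symmetric matrix depending polynomially on parameters in $[-1,1]^m$, Bliman attached a sequence of linear matrix inequalities. He proved that the matrix is positive definite throughout the box if and only if one of these inequalities is solvable, and that solvability passes to all larger indices. We give a short, self-contained proof. When the matrix is positive definite on the box, we write down a solution for every sufficiently large index. The constant term of the inequality is averaged along its block diagonals, a device known from sums of squares on the torus, and the unknown matrices are read from a telescoping sum. The proof also gives an explicit sufficient index.

**Keywords:** robust semidefinite programming, linear matrix inequalities, positive matrix polynomials, Toeplitz matrices

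**AMS subject classifications:** 90C22, 90C31, 15A39

## 1 Introduction

A robust semidefinite program requires a linear matrix inequality (LMI) to hold for all values of some uncertain parameters [2]. For polynomial dependence on the parameters, several convergent sequences of ordinary semidefinite programs are available. Those of Lasserre [9] and Parrilo [11], and the matrix version of Scherer and Hol [12], rest on real algebraic geometry.

Bliman [3] introduced a different sequence, for parameters ranging over a box. His proof of its asymptotic exactness eliminates the parameters one at a time. Each elimination uses the Kalman-Yakubovich-Popov lemma, a theorem on polynomial solutions of parameter-dependent LMIs [4], and an adjustment of degrees. We know of no other proof for this sequence.

Here we prove the same theorem by exhibiting a solution of the LMI. All parameters are treated at once, and the only tools are geometric sums and the orthogonality of monomials on the torus.

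The closest earlier work concerns the theorem that a strictly positive trigonometric polynomial in several variables is a sum of Hermitian squares (Dritschel [5]; see also Megretski [10] and the book [7]). The idea of spreading each Fourier coefficient evenly along a diagonal of a large Toeplitz matrix comes from that literature. Geronimo and Lai [8, §2], following Dritschel, apply it variable by variable and note that it can be applied to all the variables. The corresponding estimate with Fejér's weights is found in [6, §5] and, for scalar polynomials in all variables at once, in Bach and Rudi [1, §3]. Steps 1 and 2 below are this argument, given in full. The sufficiency and monotonicity arguments are Bliman's, in a shorter notation.

These sum-of-squares results give an equality on the torus. Bliman's LMI asks for an identity on all of $\mathbb C^m$, with multipliers of prescribed and unequal degrees, and this does not follow from equality on the torus alone (Remark 2). Our contribution is to observe that the averaged matrix is banded enough for ordinary telescoping to produce multipliers of the required degrees. The LMI is thereby solved directly, without any factorization.

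Notations are fixed in §2. The theorem is stated and proved in §3 (Theorem 2). In §4 and §5 we recover the representation formula and the results on robust programs of [3].

## 2 Notations

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $M^H$ for the conjugate transpose, and $M^{p\otimes}$ for the $p$-th Kronecker power. The *torus* is the set of $z\in\mathbb C^m$ with $|z_1|=\dots=|z_m|=1$, and $z^a=z_1^{a_1}\cdots z_m^{a_m}$. As in [3], put
$$v^{[l]}=(1,v,\dots,v^{l-1})^T,\qquad \hat J_l=(I_l\ \ 0_{l\times1}),\qquad \check J_l=(0_{l\times1}\ \ I_l),$$
so that
$$\hat J_l\,v^{[l+1]}=v^{[l]},\qquad \check J_l\,v^{[l+1]}=v\,v^{[l]}. \tag{1}$$

For $d=(d_1,\dots,d_m)$, let $Z_d=z_m^{[d_m]}\otimes\cdots\otimes z_1^{[d_1]}\otimes I_n$. A matrix of *format* $d$ is a square matrix $M$ of order $d_1\cdots d_m n$, divided into $n\times n$ blocks $M_{ab}$ with $0\le a_j,b_j<d_j$. Its polynomial is
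$$[M](z)=Z_d^HMZ_d=\sum_{a,b}M_{ab}\,\bar z^az^b .$$
The monomials $\bar z^az^b$ are linearly independent on $\mathbb C^m$. Hence each matrix polynomial of degree less than $d_j$ in $z_j$ and in $\bar z_j$, for all $j$, equals $[M]$ for exactly one $M$ of format $d$. This $M$ is Hermitian if and only if $[M]$ takes Hermitian values.

*Format* $l$ means $d=(l,\dots,l)$. *Format* $(l;i)$ means $d_j=l$ for $j<i$ and $d_j=l-1$ for $j\ge i$. For $l=1$, a matrix of format $(l;i)$ is empty and its polynomial is $0$.

## 3 Positiveness of matrix-valued polynomials

Let $G:\mathbb R^m\to\mathcal S^n$ be a polynomial of degree at most $k-1$ in each variable. As $z$ runs over the torus, $\operatorname{Re}z$ runs over $[-1,1]^m$. Fix a real symmetric matrix $G_k$ of format $k$ such that
$$[G_k](z)=G(\operatorname{Re}z)\quad\text{on the torus.} \tag{2}$$
Expanding $G((z+\bar z)/2)$ gives such a matrix, the one used in [3]. Any other choice will do as well.

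For $M$ of format $d$, define a matrix of format $d'=(d_1+1,\dots,d_m+1)$ by
$$E(M)=2^{-m}\sum_J J^TMJ,$$
where $J$ runs over the $2^m$ products $J_m\otimes\cdots\otimes J_1\otimes I_n$ with $J_j\in\{\hat J_{d_j},\check J_{d_j}\}$. Bliman's coefficient matrices are given by
$$G_{l+1}=E(G_l),\qquad l\ge k. \tag{3}$$

**Lemma 1.** *Let $\rho(z)=\prod_j(1+|z_j|^2)/2$. Then $[E(M)]=\rho\,[M]$. Moreover, $M>0$ implies $E(M)>0$.*

*Proof.* By (1), $JZ_{d'}=z^\varepsilon Z_d$, where $\varepsilon\in\{0,1\}^m$ records which factors of $J$ are of type $\check J$. The mean of $|z^\varepsilon|^2$ over $\varepsilon$ is $\rho$, which gives the first claim. For the second, every block of a vector $u$ is a block of some $Ju$, so the $Ju$ cannot all vanish when $u\ne0$. $\square$

In particular $[G_l]=\rho^{\,l-k}[G_k]$, and this equals $G(\operatorname{Re}z)$ on the torus. Finally, put
$$\hat K_{l,i}=\hat J_{l-1}^{(m-i+1)\otimes}\otimes I_{l^{i-1}n},\qquad \check K_{l,i}=\hat J_{l-1}^{(m-i)\otimes}\otimes\check J_{l-1}\otimes I_{l^{i-1}n}.$$

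**Theorem 2** (Bliman [3, Theorem 2]). *Let $G:\mathbb R^m\to\mathcal S^n$ be a polynomial of degree at most $k-1$ in each variable, with coefficient matrices given by (2) and (3). The following are equivalent.*

*(i) $G(\delta)>0$ for all $\delta\in[-1,1]^m$.*

*(ii) For some $l\ge k$ there are matrices $Q_{l,i}\in\mathcal S^{(l-1)^{m-i+1}l^{i-1}n}$, $i=1,\dots,m$, such that*
$$G_l+\sum_{i=1}^m\Big(\hat K_{l,i}^TQ_{l,i}\hat K_{l,i}-\check K_{l,i}^TQ_{l,i}\check K_{l,i}\Big)>0. \tag{4}$$

*If (4) is solvable at the index $l$, it is solvable at every larger index.*

*Proof.* Regard $Q_{l,i}$ as a matrix of format $(l;i)$. By (1), $\hat K_{l,i}Z_l=Z_{(l;i)}$ and $\check K_{l,i}Z_l=z_iZ_{(l;i)}$. So a matrix $R$ of format $l$ is the left-hand side of (4) if and only if
$$[R]=[G_l]+\sum_{i=1}^m(1-|z_i|^2)\,[Q_{l,i}]\quad\text{on }\mathbb C^m. \tag{5}$$
Solving (4) thus means satisfying (5) with $R>0$.

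Suppose (5) holds with $R>0$. On the torus it reads $G(\operatorname{Re}z)=Z_l^HRZ_l$, and $Z_l$ has full column rank, so (i) holds. Multiplying (5) by $\rho$ and using Lemma 1 gives (5) at the index $l+1$, with the matrices $E(R)>0$ and $E(Q_{l,i})$. This proves (ii) $\Rightarrow$ (i) and the last assertion.

Now assume (i), and let $l>k$. We define $R$, show that it is positive definite for large $l$, and compute the $Q_{l,i}$.

• **1. Averaging.** For $\alpha\in\mathbb Z^m$, call *diagonal $\alpha$* the set of block positions $(a,b)$ with $b-a=\alpha$. Let $A=\{1-k,\dots,k-1\}^m$, and let $C_\alpha$ be the sum of the blocks of $G_k$ on diagonal $\alpha$. Then $C_{-\alpha}=C_\alpha^H$, and (2) reads
$$G(\operatorname{Re}z)=\sum_{\alpha\in A}C_\alpha z^\alpha\quad\text{on the torus.}$$
The polynomial $\rho^{\,l-k}$ is a convex combination of monomials $\bar z^ez^e$, and multiplication by such a monomial moves each block along its own diagonal. Therefore $G_l$ vanishes outside the diagonals $\alpha\in A$, and its blocks on diagonal $\alpha$ also sum to $C_\alpha$.

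In format $l$, diagonal $\alpha\in A$ has $N_\alpha=\prod_j(l-|\alpha_j|)$ positions. Replace each block of $G_l$ by the mean of its diagonal:
$$R_{ab}=\begin{cases}C_{b-a}/N_{b-a}&\text{if }b-a\in A,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$
This matrix $R$ is real symmetric.

• **2. Positiveness of $R$.** On the torus, consider the Hermitian matrix
$$H_l(z)=\sum_{\alpha\in A}\frac{l^m}{N_\alpha}\,C_\alpha z^\alpha .$$
The set $A$ is finite and $l^m/N_\alpha\to1$, so $H_l(z)\to G(\operatorname{Re}z)$ uniformly as $l\to\infty$. By (i) and compactness, $H_l>0$ on the torus for all large $l$. For such $l$, take a nonzero vector $u$ with blocks $u_b\in\mathbb C^n$, and put $f(z)=\sum_bu_bz^{-b}$. Integration for the normalized measure on the torus keeps only the constant term, so
$$l^m\,u^HRu=\int f^HH_l\,f>0 .$$
Thus $R>0$.

• **3. The multipliers.** Put $t_j=|z_j|^2$. Given $(a,b)$, let $c_j=\min(a_j,b_j)$. Then
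$$\bar z^az^b=\mu_{b-a}\,t^c,\qquad\text{where}\quad \mu_\alpha=\prod_{\alpha_j>0}z_j^{\alpha_j}\prod_{\alpha_j<0}\bar z_j^{\,-\alpha_j}.$$
We use the telescoping identity
$$1-t^c=\sum_{i=1}^m(1-t_i)\,p_{c,i},\qquad p_{c,i}=t_1^{c_1}\cdots t_{i-1}^{c_{i-1}}\sum_{0\le r<c_i}t_i^{\,r}.$$
Let $M=G_l-R$. Each diagonal of $M$ sums to zero, so $\sum_{a,b}M_{ab}\,\mu_{b-a}=0$. Hence
$$[R]-[G_l]=\sum_{a,b}M_{ab}\,\mu_{b-a}(1-t^c)=\sum_{i=1}^m(1-t_i)\,q_i,\qquad q_i=\sum_{a,b}M_{ab}\,\mu_{b-a}\,p_{c,i}. \tag{7}$$
Only positions with $b-a\in A$ contribute. For these, the degrees of $\mu_{b-a}\,p_{c,i}$ in $z_j$ and in $\bar z_j$ are at most
$$\begin{cases}\max(a_j,b_j)\le l-1&\text{if }j<i,\\ \max(a_j,b_j)-1\le l-2&\text{if }j=i,\\ |b_j-a_j|\le k-1\le l-2&\text{if }j>i.\end{cases}$$
So $q_i=[Q_{l,i}]$ for a real matrix $Q_{l,i}$ of format $(l;i)$. Exchanging $a$ and $b$ replaces each term of $q_i$ by its conjugate transpose, so $Q_{l,i}$ is symmetric. Now (7) is (5), and (ii) follows. $\square$

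**Remark 1.** The proof gives an explicit index. Suppose $G\ge\lambda I_n$ on the box with $\lambda>0$, and put $\Gamma=\sum_\alpha|\alpha|_1\|C_\alpha\|$, with the spectral norm. We have $1\ge N_\alpha/l^m\ge1-|\alpha|_1/l$ and $|\alpha|_1\le m(k-1)$. For $l>m(k-1)$ this gives
$$\|H_l(z)-G(\operatorname{Re}z)\|\le\frac{\Gamma}{l-m(k-1)}\quad\text{on the torus.}$$
Hence (6) and (7) solve (4) for every $l>\max\{k,\ m(k-1)+\Gamma/\lambda\}$.

**Remark 2.** Step 3 uses the band structure of $M$, and not only the vanishing of $[M]$ on the torus. For $m=l=2$ and $n=1$, the polynomial $(1-|z_1|^2)(z_2+\bar z_2)$ comes from a symmetric matrix of format $2$ and vanishes on the torus. It is not of the form $\sum_i(1-|z_i|^2)[Q_{2,i}]$, because such a sum depends on $z_2$ only through $|z_2|^2$.

## 4 A representation result for matrix-valued polynomials

The same three steps give [3, Theorem 5].

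**Theorem 3.** *Let $F$ be a polynomial on $\mathbb C^m$ with Hermitian $n\times n$ values, of degree at most $k-1$ in each $z_j$ and each $\bar z_j$, and positive definite on the torus. For every sufficiently large $l$ there are a positive definite Hermitian matrix $P$ of format $l$ and Hermitian matrices $P_i$ of format $(l;i)$ such that*
$$\prod_{j=1}^m(1+|z_j|^2)^{l-k}\,F(z)=Z_l^HPZ_l+\sum_{i=1}^m(1-|z_i|^2)\,[P_i](z)\quad\text{on }\mathbb C^m.$$

*Proof.* Write $F=[G_k]$ with $G_k$ Hermitian of format $k$, and define $G_l$ by (3). Steps 1–3 apply with $F(z)$ in place of $G(\operatorname{Re}z)$ and "Hermitian" in place of "real symmetric". They give (5) with $R>0$, where $[G_l]=\rho^{\,l-k}F$. Take $P=2^{m(l-k)}R$ and $P_i=-2^{m(l-k)}Q_{l,i}$. $\square$

## 5 Robust semidefinite programming

Let $G(x,\delta)\in\mathcal S^n$ and $g(x,\delta)\in\mathbb R$ be affine in $x\in\mathbb R^p$ and polynomial in $\delta$, of degree at most $k-1$ in each $\delta_j$. Choose matrices satisfying (2) for $G(x,\cdot)$ and for $\gamma-g(x,\cdot)$, depending affinely on $(x,\gamma)$. Since $E$ is linear, the two corresponding inequalities (4) are LMIs jointly in $x$, $\gamma$ and the multipliers. We recover [3, Corollaries 6 and 7].

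**Corollary 4.** *There exists $x$ with $G(x,\delta)>0$ for all $\delta\in[-1,1]^m$ if and only if, for some $l\ge k$, inequality (4) for $G(x,\cdot)$ is solvable in $x$ and the $Q_{l,i}$. It is then solvable at every larger index.*

*Proof.* Apply Theorem 2 for each fixed $x$. $\square$

**Corollary 5.** *Let $S_\infty$ be the set of $(x,\gamma)$ such that $G(x,\delta)>0$ and $g(x,\delta)<\gamma$ for all $\delta\in[-1,1]^m$. Let $S_l$ be the set of $(x,\gamma)$ for which (4) is solvable at the index $l$ both for $G(x,\cdot)$ and for $\gamma-g(x,\cdot)$. Denote by $\gamma_\infty$ and $\gamma_l$ the infima of $\gamma$ over these sets, taken in $[-\infty,+\infty]$. Then $(\gamma_l)_{l\ge k}$ is nonincreasing and tends to $\gamma_\infty$.*

*Proof.* By Theorem 2, the sets $S_l$ increase with $l$ and their union is $S_\infty$. $\square$
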